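# Covariate Adjusted Correlation of Bounded Variables under Arbitrary Affine Distortion: Four Points per Bin Give the Sign but Not the Size

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many observations must share a value of the confounder before the correlation of two bounded hidden variables can be recovered, when the distortion in each bin may be additive, multiplicative or both, and is of unrestricted size. With three points per bin, any two correlations in $(-1,1)$ can be indistinguishable. With four, a coefficient having the sign of the correlation is estimable at the parametric rate, yet any two correlations in $(0,1)$ can be indistinguishable. With five, and bounded marginal densities, the correlation itself is estimable at the parametric rate. The counterexamples are explicit self-affine laws. Smooth versions of them show that the law of a standardized sample of size four need not determine a compactly supported density up to location and scale.

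Key words: additive distortion, binning, incidental parameters, maximal invariant, Mellin transform, multiplicative distortion, self-affine measure, type of a distribution.

Running Title: Adjusted Correlation from Small Bins

## 1. Introduction

Şentürk & Müller (2005) estimate the correlation $\rho$ of hidden variables $(X,Y)$ that are distorted by an observed confounder $U$. They bin the data by $U$ and combine two regression slopes through a signed geometric mean. They stress that the method covers additive as well as multiplicative distortion, whose nature is seldom known. They also recommend at least three points per bin, although their theory lets the bin size grow. These two features suggest a question. If the nature of the distortion is unknown, what can be learned about $\rho$ from bins of three points, or of any fixed size?

We take $m$ bins of $k$ points, with the confounder constant in each bin, and observe

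$$\tilde X_{jl}=\phi_a(U_j)+\phi(U_j)X_{jl},\qquad \tilde Y_{jl}=\psi_a(U_j)+\psi(U_j)Y_{jl},\qquad j\le m,\ l\le k. \tag{1}$$

The pairs $(X_{jl},Y_{jl})$ are independent with a common unknown law $\mu$, and $\phi,\psi>0$. We condition on the $U_j$ and treat the distortions as free parameters, as in Neyman & Scott (1948). When $U$ has a density, smooth functions with no average distortion can take any such values at $m$ distinct points.

Some submodels are easy. If the distortion is purely additive, pooled differences give $\rho$ with $k=2$. If $\mu$ is normal, $k=2$ again suffices, since Kendall's tau is unaffected by (1) and determines $\rho$. If $k\to\infty$, the correlation within a bin is consistent.

The general case is different. We exhibit two laws, with correlations about $0.99$ and $-0.99$, for which the standardized data in a bin of three have exactly the same distribution. Two other laws, with correlations about $0.79$ and $0.55$, do the same for bins of four.

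Our positive results rest on a factorization. For standardized $(X,Y)$, let $D_X=X_1-X_2$ and $D_Y=Y_1-Y_2$ be the differences of two independent copies. Then

$$\rho=\operatorname{sign}(\gamma)\sqrt{\gamma\eta},\qquad \gamma=\frac{2\rho}{E|D_XD_Y|},\qquad \eta=\frac{\rho\,E|D_XD_Y|}{2}. \tag{2}$$

For bounded variables, $\gamma$ can be estimated at rate $m^{-1/2}$ from four points. If the marginal densities are also bounded, so can $\eta$ from five.

Later work on distorted data, including Zhang *et al.* (2014), Delaigle *et al.* (2016) and Deng & Zhang (2024), smooths over a growing number of neighbors. Closer to our question is the problem, going back to Kolmogorov, of recovering a univariate law up to location and scale from many small samples (Petrov, 1956; Kagan *et al.*, 1973, Ch. 13). Prokhorov (1965) obtained a reconstruction theorem for samples of size at least six. Zinger & Kagan (1977) gave further sufficient conditions, and Zinger (1981) studied stability. Cox & Solomon (1986) examined departures from normality in samples of size two to four. We know of no earlier counterexample for size four. Theorem 2, our main result, provides one.

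Section 2 constructs the hidden laws. Section 3 states the impossibility results and Section 4 the estimation results. Proofs are in Section 5, and the Appendix contains the conditions and three lemmas.

## 2. Bin shapes and a family of self-affine laws

Let $G$ be the group of maps $(x,y)\mapsto(a_1+b_1x,\,a_2+b_2y)$ with $b_1,b_2>0$. In (1), bin $j$ is transformed by some $g_j\in G$. The *shape* of a bin is obtained by standardizing each variable by its mean and standard deviation in the bin, with $0/0=0$. Two bins have the same shape exactly when an element of $G$ maps one to the other.

Call two laws *$k$-equivalent* if their samples of size $k$ have the same shape distribution. They are then also $k'$-equivalent for $k'<k$.

Fix $0<q<p<1$, a matrix $\Lambda=\operatorname{diag}(\lambda,\kappa)$ with $0<\lambda,\kappa<1$, and vectors $v_+=(1,1)^T$ and $v_-=(1,\xi)^T$. Define a Markov chain $(e_n,\tau_n)$ with a label $e_n\in\{+,-\}$ and a probability $\tau_n$, started at $(e,\theta)$. At time $n$, draw a digit $\epsilon_n\in\{0,1\}$ that equals 1 with probability $\tau_n$, and set

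$$(e_{n+1},\tau_{n+1})=\begin{cases}(-e_n,\,p),&\epsilon_n=0,\\ (e_n,\,q),&\epsilon_n=1.\end{cases}$$

Let $\mu^e_\theta$ be the law of the bounded vector

$$Z=\epsilon_0v_{e_0}+\sum_{n\ge1}(\epsilon_n-\tau_n)\Lambda^nv_{e_n}. \tag{3}$$

Conditioning on $\epsilon_0$ gives $\mu_\theta^e=(1-\theta)\mu_0^e+\theta\mu_1^e$. Shifting time by one shows that $\mu_0^e$ is the image of $\mu_p^{-e}$ under $z\mapsto\Lambda(z-pv_{-e})$. Likewise, $\mu_1^e$ is the image of $\mu_q^e$ under $z\mapsto v_e+\Lambda(z-qv_e)$. Both maps lie in $G$.

Let $H^e(\theta)$ be the expectation under $\mu_\theta^e$ of a bounded function of the shape of $k$ points. It follows that

$$H^e\text{ is a polynomial of degree at most }k,\qquad H^e(0)=H^{-e}(p),\qquad H^e(1)=H^e(q). \tag{4}$$

Linear relations among tensor powers of collinear measures were used by Vandermeulen & Scott (2019) to construct indistinguishable finite mixtures. Here the last two equalities in (4) will cancel all but two terms of such a relation, leaving a single law on each side.

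To find the correlations, put

$$\alpha(z)=\sum_{n\ge0}z^nE\{\tau_n(1-\tau_n);\,e_n=e_0\},\qquad \beta(z)=\sum_{n\ge0}z^nE\{\tau_n(1-\tau_n);\,e_n\ne e_0\},$$

and $V_\theta=\alpha+\beta$. For $0<\theta<1$, both series have positive derivatives on $(0,1)$. Moreover, $\alpha(0)=\theta(1-\theta)$, $\beta(0)=0$, and $\alpha(z)\to\infty$ as $z\uparrow1$. The centered terms of (3) are martingale differences, so the correlations of $\mu_\theta^\pm$ are

$$\rho_\theta^+=\frac{\alpha(\lambda\kappa)+\xi\beta(\lambda\kappa)}{\sqrt{V_\theta(\lambda^2)\{\alpha(\kappa^2)+\xi^2\beta(\kappa^2)\}}},\qquad 
\rho_\theta^-=\frac{\xi\alpha(\lambda\kappa)+\beta(\lambda\kappa)}{\sqrt{V_\theta(\lambda^2)\{\xi^2\alpha(\kappa^2)+\beta(\kappa^2)\}}}. \tag{5}$$

These expressions extend smoothly to $\lambda=0$.

## 3. What three and four points cannot determine

**Theorem 1.** *(a) For any $\rho_1,\rho_2\in(-1,1)$, there are 3-equivalent compactly supported laws with correlations $\rho_1$ and $\rho_2$.*

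*(b) For every integer $d\ge0$, there is a pair $(X,Y)$ with a compactly supported $C^d$ density and nonzero correlation whose law is 3-equivalent to that of $(X,-Y)$.*

**Theorem 2.** *(a) For any $\rho_1,\rho_2\in(0,1)$, there are 4-equivalent compactly supported laws with correlations $\rho_1$ and $\rho_2$.*

*(b) For every integer $d\ge0$, there are 4-equivalent laws with compactly supported $C^d$ densities and different correlations. Both can be taken in any given weak neighborhood of any standardized bivariate normal law.*

*(c) For every integer $d\geq0$, there are two compactly supported $C^d$ densities on the line, not affine images of each other, whose standardized samples of size four have the same distribution.*

Equivalence defeats every procedure based on shapes, even when there is no distortion at all. This includes every procedure based on the within-bin correlations in equation (20) of Şentürk & Müller (2005). An argument of Hunt–Stein type extends the conclusion to all estimators.

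**Theorem 3.** *Let $\mu_1,\mu_2$ be $k$-equivalent, with correlations $\rho_1\ne\rho_2$. In model (1) with unrestricted distortions, every estimator $r$ satisfies, for every $m$,*

$$\max_{l=1,2}\ \sup_{g_1,\ldots,g_m\in G}E_{\mu_l}(r-\rho_l)^2\ge(\rho_1-\rho_2)^2/4 .$$

*Moreover, no estimator is consistent under both laws for every fixed sequence $g_1,g_2,\ldots$.*

Remark 1: The laws in Theorems 1(a) and 2(a) are not claimed to have densities. In the smooth examples the difference in correlation is nonzero but may be small. All these statements concern the worst case.

Remark 2: Theorem 3 needs the distortions to be unrestricted. Suppose they stay in a compact subset of $G$, and let $\tilde D,\tilde D'$ be the observed differences of two disjoint pairs in a bin. Then $\sum_j\tilde D_X\tilde D_Y\tilde D_X'\tilde D_Y'/\sum_j(\tilde D_X\tilde D_Y')^2$ is consistent for $\rho^2$ for bounded hidden variables. There is also no conflict with the asymptotics of Şentürk & Müller, in which the bins grow.

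Remark 3: The numbers in the Introduction come from (5). The first pair has $p,q$ as in Lemma 1(a), $\theta=2p$, $\xi=-1$ and $\lambda=\kappa=0.1$. The second has $p=0.7$, $q=0.2$, $\theta=(11\mp\sqrt{73})/20$, $\xi=1$, $\lambda=0.01$ and $\kappa=0.5$.

## 4. Estimation from four and five points

The distortions absorb the hidden means and variances, so we take $\mu$ to be standardized. All statistics below are functions of the shape and can be computed from the distorted data. They are indexed by $(W_1,W_2)\in\mathbb R^2$, which we give the law of two independent standard Cauchy variables.

For four points, put $(s,t)=(iW_1,iW_2)$ and

$$T_0=\left|\frac{D_X}{X_3-X_4}\right|^s\left|\frac{D_Y}{Y_3-Y_4}\right|^t,\qquad T_1=\operatorname{sign}(D_XD_Y)\,T_0 .$$

Both are set to zero if any of the four differences vanishes.

For five points, let $R_X,R_Y$ be the ranges of the first three, and define

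$$(h_0,h_1,h_2)=\frac{\big(|D_X|D_Y^2,\ \ D_Y^2(X_3-X_1),\ \ |D_XD_Y|(Y_3-Y_1)\big)}{R_XR_Y^2},$$

so that $|h_l|\le1$. Now put $(s,t)=(-\frac34+\frac74iW_1,\,2iW_2)$ and, for $l=0,1,2$,

$$K_l=h_l\left(\frac{R_X}{|X_4-X_5|}\right)^s\left(\frac{R_Y}{|Y_4-Y_5|}\right)^t,\qquad L_l=K_l\,\frac{X_3-X_4}{|X_4-X_5|}.$$

To estimate $\gamma$, take $T=(T_0,T_1)$. To estimate $\rho$, append the $K_l$ and $L_l$ to $T$. Let $\bar T$ be the average of $T$ over the bins, and let $\|\cdot\|$ be the $L^2$ norm over $(W_1,W_2)$.

Choose $\hat\mu$ to minimize $\|\bar T-E_\nu T\|$, up to an error $m^{-1/2}$, among the laws $\nu$ satisfying the conditions assumed below. By separability, a countable list of candidates suffices, so the choice can be made measurable. Set $\hat\gamma=\gamma(\hat\mu)$ and $r=\rho(\hat\mu)$.

**Theorem 4.** *There is a constant $C$, depending only on the known bound $M$ of Appendix A, such that the following hold for all $m$ and all distortions.*

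*(a) If $k\ge4$ and the hidden variables are bounded as in (C1), then $E(\hat\gamma-\gamma)^2\le C/m$. In particular, $P(\operatorname{sign}\hat\gamma\ne\operatorname{sign}\rho)\le C/(m\rho^2)$ when $\rho\neq0$.*

*(b) If $k\ge5$ and, in addition, the marginal densities are bounded as in (C2), then $E(r-\rho)^2\le C/m$.*

**Corollary.** *For all sufficiently large $M$, the minimax mean squared error for $\rho$ under (C1), (C2) and unrestricted distortions is bounded away from zero if $k\le4$. It is of exact order $1/m$ for each fixed $k\ge5$.*

Remark 4: Under (C1), four points per bin yield a test of $\rho=0$ with power tending to one whenever $\sqrt m\,|\rho|\to\infty$. Three points do not when $M$ is large, by Theorem 1(a) and the proof of Theorem 3. Testing thus needs exactly one point fewer than estimation. The minimum distance estimators serve to establish the rates; we have not studied their computation or finite sample behavior.

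## 5. Proofs of the main results

*Proof of Theorem 1.* Take $p,q$ from Lemma 1(a) and $\theta=2p$. For $k=3$, (4) shows that $F=H^+-H^-$ has degree at most three, with $F(0)=-F(p)$ and $F(1)=F(q)$. Lemma 1(a) gives $F(\theta)=0$. Hence $\mu_\theta^+$ and $\mu_\theta^-$ are 3-equivalent for all $\lambda,\kappa,\xi$.

(a) The case $\rho_1=\rho_2=0$ is trivial. Otherwise, by relabeling and reflecting, assume $\rho_1>0$.

Suppose first that $\rho_2\ne0$, and put $y_l=\alpha(0)/\rho_l^2>\alpha(0)$. Give $\xi$ the sign of $\rho_2$. At $\lambda=0$, the equations $\rho_\theta^+=\rho_1$ and $\rho^-_\theta=\rho_2$ read

$$\alpha(\kappa^2)+\xi^2\beta(\kappa^2)=y_1,\qquad \alpha(\kappa^2)+\xi^{-2}\beta(\kappa^2)=y_2. \tag{6}$$

The function $(y_1-\alpha)(y_2-\alpha)-\beta^2$ is positive at $\kappa=0$ and negative when $\alpha$ reaches $\min(y_1,y_2)$. At a zero in between, $\xi^2=(y_1-\alpha)/\beta$ solves (6). The two left sides of (6) have positive derivatives in $\kappa$ and nonzero derivatives of opposite signs in $\xi$. The Jacobian is therefore nonsingular, and the implicit function theorem gives a solution for small $\lambda>0$.

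If $\rho_2=0$, take $\xi=-\beta(\lambda\kappa)/\alpha(\lambda\kappa)$, so that $\rho_\theta^-=0$. At $\lambda=0$ we have $\rho_\theta^+=\{\alpha(0)/\alpha(\kappa^2)\}^{1/2}$, which takes values on both sides of $\rho_1$ as $\kappa$ varies. This persists for small $\lambda>0$, and the intermediate value theorem applies.

(b) Take $\xi=-1$, so that $\mu_\theta^-$ is the reflection of $\mu_\theta^+$. The analytic function $\alpha-\beta$ is positive at zero. Hence $\rho_\theta^+\ne0$ outside a null set of $(\lambda,\kappa)$, and Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* Take $\xi=1$, so that the labels play no role and can be dropped. Take $p,q,\theta_1,\theta_2$ from Lemma 1(b). For $k=4$, (4) shows that $H$ has degree at most four, with $H(0)=H(p)$ and $H(q)=H(1)$. Lemma 1(b) gives $H(\theta_1)=H(\theta_2)$. Hence $\mu_{\theta_1}$ and $\mu_{\theta_2}$ are 4-equivalent for all $\lambda,\kappa$.

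(a) We may assume $\rho_1>\rho_2$. Put $y_l=\rho_l^{-2}-1$ and $\omega_l=\rho_{\theta_l}^{-2}-1$, so that $0<y_1<y_2$. At $\lambda=0$, (5) gives

$$\omega_l=\frac{1}{\theta_l(1-\theta_l)}\sum_{n\ge1}\kappa^{2n}E_{\theta_l}\{\tau_n(1-\tau_n)\}, \tag{7}$$

and each expectation lies in $[5/36,1/4]$.

At $q=1/4$ we have $p+q=\theta_1+\theta_2=1$, so $\omega_2/\omega_1=1<y_2/y_1$. As $q\downarrow1/6$, we have $\theta_1\to1/6$ and $\theta_2\to1$, so $\omega_2/\omega_1\to\infty$ uniformly in $\kappa$. Fix $q_0\in(1/6,1/4)$ at which this ratio exceeds $y_2/y_1$ for all $\kappa$. Then use (7) to fix $0<\kappa'<\kappa''<1$ such that, for all $q\in[q_0,1/4]$, $\omega_1<y_1$ at $\kappa'$ and $\omega_1>y_1$ at $\kappa''$.

These strict inequalities on the four sides of $[q_0,1/4]\times[\kappa',\kappa'']$ persist for small $\lambda>0$, as does the positivity of $\omega_1$ on the rectangle. The Poincaré–Miranda theorem gives a point at which $\omega_2/\omega_1=y_2/y_1$ and $\omega_1=y_1$. Both correlations are positive by (5), which proves (a).

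(b) Take $q=1/5$. Then $\theta_1+\theta_2=11/10$, so $\theta_1(1-\theta_1)\ne\theta_2(1-\theta_2)$. The chain $\tau_n$ is ergodic, so $E_\theta\{\tau_n(1-\tau_n)\}$ tends to a limit $\bar v>0$ that does not depend on $\theta$. Letting $\kappa\uparrow1$ in (7) shows that the analytic function $\rho_{\theta_1}-\rho_{\theta_2}$ of $(\lambda,\kappa)$ is not identically zero. It therefore vanishes only on a null set, and Lemma 2 gives the required densities.

It remains to approach the normal law. In Lemma 2 write $\lambda_0=e^{-a}$ and $\kappa_0=e^{-b}$, and let $N\to\infty$. For $u\in\mathbb R^2$,

$$N^{-1/2}u^T(Z-EZ)=\sum_{n\geq 0} c_n(\epsilon_n-\tau_n),\qquad c_n=N^{-1/2}(u_1\lambda^n+u_2\kappa^n).$$

Here $\max|c_n|\to0$ and $\sum c_n^2\to7\{u_1^2/(2a)+2u_1u_2/(a+b)+u_2^2/(2b)\}$. Covariances along the chain decay geometrically, so $\sum c_n^2\tau_n(1-\tau_n)$ converges in $L^2$ to $\bar v$ times this limit.

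By the martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1), both standardized laws converge to the normal law with correlation $2\sqrt{ab}/(a+b)$. The admissible values of this correlation are dense in $(0,1)$. Reflection covers negative values.

(c) The $X$-marginals of $\mu_{\theta_1}$ and $\mu_{\theta_2}$ in (b) have the same compact support. An affine map carrying one to the other must have slope $\pm1$, which forces $V_{\theta_1}(\lambda^2)=V_{\theta_2}(\lambda^2)$. Since $V_{\theta_1}(0)\neq V_{\theta_2}(0)$, this happens only on a further null set, which Lemma 2 allows us to avoid. ∎

*Proof of Theorem 3.* Couple samples $\mathbf Z_1$ and $\mathbf Z_2$ of size $k$ from the two laws so that their shapes agree. Then $\mathbf Z_2=\Gamma\mathbf Z_1$ for a random $\Gamma\in G$.

Independently, draw $g\in G$ as follows. In each coordinate take $\log b$ uniform on $[-N,N]$ and $a$ uniform on $[-e^{2N},e^{2N}]$, all independent. Composition on the right with a fixed $(a',b')$ sends $(a,b)$ to $(a+ba',bb')$. This changes its law by at most $|a'|e^{-N}+|\log b'|/N$ in total variation.

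Condition on the coupled samples and apply dominated convergence. The total variation distance between the laws of $g\mathbf Z_1$ and $g\mathbf Z_2=g\Gamma\mathbf Z_1$ then tends to zero as $N\to\infty$.

Now draw the $g_j$ independently, with $N_j$ so large that these distances sum to at most $\delta<1$. For every $m$, the two resulting laws of the data are within $\delta$. Since $(r-\rho_1)^2+(r-\rho_2)^2\ge(\rho_1-\rho_2)^2/2$, the average of the two risks is at least $(1-\delta)(\rho_1-\rho_2)^2/4$. Letting $\delta\to0$ gives the bound.

Suppose an estimator were consistent for all sequences. By dominated convergence, the event $|r-\rho_1|<|\rho_1-\rho_2|/2$ would have probabilities tending to 1 and 0 under the two laws of the data. This contradicts $\delta<1$. ∎

*Proof of Theorem 4.* Constants $C$ depend only on $M$. We have $|T_0|,|T_1|\le1$ and

$$|K_l|+|L_l|\le CR_X^{-3/4}|X_4-X_5|^{-1/4}.$$

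By (10) and independence, $E|T|^2\le C$ uniformly in $(W_1,W_2)$. Hence $E\|\bar T-E_\mu T\|^2\le C/m$. The definition of $\hat\mu$ then gives $E\|E_{\hat\mu}T-E_\mu T\|^2\le C/m$.

For admissible laws $\mu,\nu$, put $\varepsilon=\|E_\mu T-E_\nu T\|$. It suffices to show that their values of $\gamma$ in case (a), and of $\rho$ in case (b), differ by at most $C\varepsilon$.

(a) With expectations restricted to $\{D_XD_Y\ne0\}$, define

$$A(s,t)=E\{|D_X|^s|D_Y|^t\},\qquad B(s,t)=E\{\operatorname{sign}(D_XD_Y)|D_X|^s|D_Y|^t\}.$$

For imaginary $s,t$ we have $ET_0=A\overline A$ and $ET_1=B\overline A$. Also, $\gamma=B(1,1)/A(1,1)$. Apply Lemma 3 with $(\Phi,\Psi,\Omega)=(B,A,A)$, $\sigma=0$ and $(s_0,t_0)=(1,1)$. Its lower bounds follow from (9). We obtain $|\gamma(\mu)-\gamma(\nu)|\le C\varepsilon$. The claim about signs follows from $|\gamma|\ge|\rho|$ and Chebyshev's inequality.

(b) For $\operatorname{Re}s\ge-3/4$ and $\operatorname{Re}t\ge0$, define

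$$I_l=E(h_lR_X^sR_Y^t),\qquad J_l=E(h_lX_3R_X^sR_Y^t),\qquad N_l=J_lI_0-J_0I_l .$$

On the set $\operatorname{Re}s=-3/4$, $\operatorname{Re}t=0$, independence of the first three points from the last two gives

$$EK_l=I_lA(-s,-t),\qquad EL_l=J_lA(-s-1,-t)-I_l\,E\{X_1|D_X|^{-s-1}|D_Y|^{-t}\}.$$

The last expectation cancels in the combination

$$EL_l\,EK_0-EL_0\,EK_l=N_l\,A(-s,-t)A(-s-1,-t)=N_l\overline\Omega, \tag{8}$$

where $\Omega(s,t)=A(s+\frac32,t)A(s+\frac12,t)$. The factors on the left of (8) are bounded. Hence $N_l\overline\Omega$ changes by at most $C\varepsilon$ in norm when $\mu$ is replaced by $\nu$.

Now evaluate at $(s,t)=(1,2)$. The third point is standardized and independent of the first two, so

$$I_0=A(1,2),\qquad J_0=0,\qquad J_1=ED_Y^2=2,\qquad J_2=\rho A(1,1).$$

Thus $N_1=2A(1,2)$ and $N_2/N_1=\eta$ at this point. Apply Lemma 3 with $(\Phi,\Psi)=(N_2,N_1)$, the above $\Omega$, $\sigma=-3/4$ and $(s_0,t_0)=(1,2)$. Its hypotheses follow from (9) and (10). We obtain $|\eta(\mu)-\eta(\nu)|\le C\varepsilon$.

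Finally, (9) gives $|\eta|\le|\rho|\le|\gamma|\le4M^2|\rho|$. If $\rho(\mu)\rho(\nu)\le0$, then $|\rho(\mu)-\rho(\nu)|\le|\gamma(\mu)-\gamma(\nu)|\le C\varepsilon$. Otherwise, (2) gives

$$|\rho(\mu)^2-\rho(\nu)^2|\le C\varepsilon\{|\gamma(\mu)|+|\eta(\nu)|\}\le C\varepsilon\,|\rho(\mu)+\rho(\nu)|,$$

and division completes the proof. ∎

*Proof of the Corollary.* After standardization, the laws of Theorem 2(b) satisfy (C1) and (C2) for large $M$. Theorem 3 then settles $k\le4$.

For $k\ge5$, Theorem 4 gives the upper bound. For the lower bound, consider the densities $(1+\vartheta xy)/12$ on $[-\sqrt3,\sqrt3]^2$, with $|\vartheta|\le1/3$. They have correlation $\vartheta$ and chi-square divergence $\vartheta^2$ from the uniform density. Le Cam's two-point bound, with $\vartheta=0$ and $\vartheta=(mk)^{-1/2}/3$, gives the result. ∎

## Appendix

### Appendix A: Technical conditions

The conditions involve a constant $M\ge1$.

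(C1) $EX=EY=0$, $EX^2=EY^2=1$, and $|X|,|Y|\le M$.

(C2) $X$ and $Y$ have marginal densities bounded by $M$.

Neither a joint density nor linear regressions are assumed. Under (C1),

$$E(D_XD_Y)^2=2E(X^2Y^2)+2+4\rho^2\ge2 .$$

Since $|D_X|,|D_Y|\le2M$, the Cauchy–Schwarz and Jensen inequalities give, for some $c(M)>0$,

$$\frac1{2M^2}\le A(1,1)\le2,\qquad A(s,t)\ge(2M)^{s+t-6}E|D_XD_Y|^3\ge c(M)\quad(0\le s,t\le3). \tag{9}$$

Under (C2), $P(|D_X|\le u)\le2Mu$ and $P(R_X\le u)\le(2Mu)^2$. Hence

$$E|D_X|^{-1/2}+ER_X^{-3/2}\le C(M). \tag{10}$$

### Appendix B: Two interpolation identities

Write $F[u,v]=\{F(v)-F(u)\}/(v-u)$.

**Lemma 1.** *(a) Let $p=3(7-\sqrt{33})/8\approx0.471$ and $q=7p/3-1\approx0.099$. Every polynomial $F$ of degree at most three satisfies*

$$2F(2p)=F(0)+F(p)+3p\,F[q,1].$$

*(b) Let $1/6<q\le1/4$ and $p=q+\frac12$. The polynomial $\theta^2-(\frac32-2q)\theta+\frac12(1-2q)(1-3q)$ has roots $0<\theta_1<\theta_2<1$, and every polynomial $F$ of degree at most four satisfies*

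$$F[\theta_1,\theta_2]=(6q-1)F[0,p]+(2-6q)F[q,1].$$

*Proof.* (a) The identity is immediate in degrees zero and one. In degrees two and three it reads $1+q=7p/3$ and $1+q+q^2=5p^2$. Given the first, the second is $4p^2-21p+9=0$, which holds.

(b) The quadratic is positive at 0. It equals $(6q-1)(2q-1)/2<0$ at $q$, and $q(6q-1)/2>0$ at 1. This locates the roots.

For a pair $(u,v)$, put $x=u+v$ and $y=u^2+uv+v^2$. The divided differences of the first four powers are $1$, $x$, $y$ and $2xy-x^3$. The pairs $(0,p)$, $(q,1)$ and $(\theta_1,\theta_2)$ have

$$x_1=q+\tfrac12,\qquad x_2=q+1,\qquad x_3=\tfrac32-2q .$$

Each satisfies $y=\frac32x+b$ with $b=(q+\frac12)(q-1)$, so that $2xy-x^3=3x^2-x^3+2bx$. Since $x_1+x_2+x_3=3$, adding $\prod_l(x-x_l)$ to this cubic leaves an affine function of $x$. All four divided differences are therefore affine in $x$ on the three pairs. Finally, $x_3=(6q-1)x_1+(2-6q)x_2$, and these weights sum to one. ∎

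### Appendix C: Smoothness of the hidden laws

We use the following case of Solomyak (2021, Theorem 1.2). For almost every $(\lambda_0,\kappa_0)\in(0,1)^2$ and every $\pi\in(0,1)$, the sum $\sum_{j\ge0}\zeta_j(\lambda_0^j,\kappa_0^j)$, with independent Bernoulli($\pi$) digits $\zeta_j$, has characteristic function $\chi(u)=O(|u|^{-c})$ for some $c>0$. Passing to roots of the ratios to gain smoothness is a standard device, also used in his Corollary 1.4.

**Lemma 2.** *Fix $0<q<p<1$, $\xi=\pm1$, an integer $d\ge0$ and a null set $\mathcal N\subset(0,1)^2$. For almost every $(\lambda_0,\kappa_0)$ and all sufficiently large $N$, the point $(\lambda,\kappa)=(\lambda_0^{1/(7N)},\kappa_0^{1/(7N)})$ lies outside $\mathcal N$, and all the laws $\mu_\theta^\pm$ have $C^d$ densities.*

*Proof.* Avoiding $\mathcal N$ for every $N$ excludes only a null set of $(\lambda_0,\kappa_0)$.

From the state $(+,q)$, the digit strings $101$ and $011$ both lead to $(-,q)$. If they start at time $n$, their contributions to (3) differ by $\Lambda^nw$, where

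$$w=v_+-\Lambda\{qv_++(1-p)v_-\}-(p-q)\Lambda^2v_- .$$

Both coordinates of $w$ are positive, because $q+(1-p)+(p-q)=1$.

Condition on the states at times $1,8,15,\ldots$. The intervening blocks of seven digits are then independent. Any of the four states can be reached from any state with two digits. So, whatever its end states, block $j\geq0$ admits two paths that differ only by the above exchange in the middle three digits. Each has conditional probability at least $\delta^7$, where $\delta=\min(q,1-p)$.

If a discrete variable $Q$ has two outcomes of probability at least $\delta^7$ whose values differ by $y$, then

$$|Ee^{iQ}|^2\le1-4\delta^{14}\sin^2(y/2)=|1-\pi+\pi e^{iy}|^2,$$

where $\pi(1-\pi)=\delta^{14}$. Therefore, grouping $j$ modulo $N$,

$$|Ee^{iu^TZ}|\le\prod_{j\ge0}\big|1-\pi+\pi e^{iu^T\Lambda^{7j+3}w}\big|=\prod_{l=0}^{N-1}\big|\chi\{\operatorname{diag}(w)\Lambda^{7l+3}u\}\big|=O(|u|^{-Nc}).$$

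Fourier inversion gives a $C^d$ density once $Nc>d+2$. ∎

### Appendix D: Stable continuation of a ratio of Mellin transforms

Let $\mathcal M(\sigma,C)$ consist of the functions

$$\Phi(s,t)=\int u^{s-\sigma}v^t\,d\zeta(u,v),\qquad \operatorname{Re}s\ge\sigma,\quad\operatorname{Re}t\ge0,$$

where $\zeta$ is a signed measure on $(0,C]^2$ of total variation at most $C$. Sums and products of such functions lie in a class of the same kind with a larger constant.

**Lemma 3.** *Fix $s_0>\sigma$ and $t_0>0$. For $l=1,2$, let $\Phi_l,\Psi_l,\Omega_l\in\mathcal M(\sigma,C)$, with $|\Psi_l|,|\Omega_l|\ge1/C$ at $(s_0,t_0)$. Then*

$$\left|\frac{\Phi_1}{\Psi_1}-\frac{\Phi_2}{\Psi_2}\right|(s_0,t_0)\le C'\,E\big\{|\Phi_1\overline\Omega_1-\Phi_2\overline\Omega_2|+|\Psi_1\overline\Omega_1-\Psi_2\overline\Omega_2|\big\}.$$

*The right side is evaluated at $(\sigma+i(s_0-\sigma)W_1,\ it_0W_2)$, with $W_1,W_2$ independent standard Cauchy, and $C'$ depends only on $C,\sigma,s_0,t_0$.*

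*Proof.* The function $\Xi=(\Phi_1\Psi_2-\Psi_1\Phi_2)\Omega_1$ lies in $\mathcal M(\sigma,L)$ for some $L$ depending only on $C$. For $0<u\le L$ and $y>0$, the Cauchy characteristic function gives $E(u/L)^{iyW_1}=(u/L)^y$. By Fubini's theorem,

$$|\Xi(s_0,t_0)|\le L^{s_0-\sigma+t_0}\,E|\Xi(\sigma+i(s_0-\sigma)W_1,\,it_0W_2)|.$$

Replacing $\Omega_1$ by its conjugate does not change $|\Xi|$, so

$$|\Xi|=|(\Phi_1\overline\Omega_1-\Phi_2\overline\Omega_2)\Psi_2-(\Psi_1\overline\Omega_1-\Psi_2\overline\Omega_2)\Phi_2| .$$

At the random argument, $|\Phi_2|,|\Psi_2|\le C$. Dividing by $|\Psi_1\Psi_2\Omega_1|(s_0,t_0)\ge C^{-3}$ proves the lemma. ∎
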